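# Repeated Moment Matching in Kernel Density Estimation: Maximum Entropy and Pearson's Type III Line

Claude

*Autonomous unpublished manuscript*

**Abstract**

The perturbation technique of Maity and Sengupta moves the data by a polynomial before smoothing, so that the kernel density estimate keeps the first $k$ sample moments. We ask what happens when it is applied repeatedly to its own output, with exact matching, small bandwidths and a symmetric kernel of compact support. Call the iteration stable if it can be continued indefinitely with moments of every order uniformly bounded. For every $k\ge2$, a stable iteration approaches the maximum entropy density with the given moments. For $k=4$, stability depends on an explicit function $D$ of the first five sample moments. The iteration is unstable if $D<0$. It is stable if $D>0$ and the skewness and kurtosis lie in Pearson's Type I region or on his Type III line. This region is sharp: at every point beyond the line with nonzero skewness, some initial distribution with $D>0$ is unstable, although the maximum entropy density exists. For normal samples the probability of stability tends to one half.

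KEY WORDS: Kernel density estimate, Sample moment matching, Perturbation technique, Maximum entropy, Pearson system

## 1 Introduction

This paper concerns the effect of iterating the perturbed kernel density estimate

$$\hat f_n(x)=\frac1{nh}\sum_{i=1}^nK\left(\frac{x-\Phi(X_i,h)}h\right)\tag{1}$$

of Maity and Sengupta. Here $\Phi(\cdot,h)$ is a polynomial of degree at most $k-1$, constructed as a power series in $h$ so that (1) has the same first $k$ moments as the sample. The estimate is the density of

$$Y=\Phi(X,h)+h\epsilon,\tag{2}$$

where $X$ has the empirical distribution and $\epsilon$ is independent with density $K$. Since (2) turns one distribution into another with the same $k$ moments, it can be applied again to the distribution of $Y$. Can this go on indefinitely, and what is left of the data at the end?

For $k=2$ the perturbation is the linear shrinkage of Jones (1991), which Liu and West (2001) use repeatedly in particle filtering. The iterates are then weighted sums of independent variables, and the answer is the central limit theorem. For larger $k$ the map is nonlinear and changes at every step. We show that a stable iteration approaches the density $\exp(-V)$, with $V$ a polynomial of degree at most $k$, that has the sample moments. Maity and Sengupta remark that they know of no divergence which their technique optimizes, and they see a conceptual link with the exponential families of Efron and Tibshirani (1996). Under iteration, the quantity optimized is entropy and the limit belongs to an exponential family.

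The harder question is whether the iteration is stable. We study it for four moments, the number those authors recommend. Standardize the data, and write $s$, $\kappa$ and $m_5$ for the third, fourth and fifth moments. Two statistics enter:

$$D=3-\kappa+\frac{s\,(m_5-s\kappa-s)}{\kappa-s^2-1},\qquad \Pi=3s^2+6-2\kappa .\tag{3}$$

The sign of $D$ tells whether the first perturbation, for small $h$, pulls the far tails in or pushes them out. The equation $\Pi=0$ defines the Type III (gamma) line of Pearson (1895), and $\Pi>0$ defines the Type I (beta) region. We prove that $D<0$ forces instability and that $D>0$, $\Pi\ge0$ forces stability. The condition $\Pi\ge0$ cannot be weakened. By contrast, the maximum entropy density exists whenever $\kappa>s^2+1$, except on the ray $s=0$, $\kappa>3$ (Junk, 1998).

As $h\to0$, the iterates follow a Fokker–Planck equation whose drift is adjusted to conserve moments. Carlen and Gangbo (2003) study this kind of constraint for the mean and variance, and Eberle, Niethammer and Schlichting (2017) for one prescribed mean. Cubic drifts fitted to moments appear in the gas models of Gorji, Torrilhon and Jenny (2011). The closest work is the moment guided diffusion of Lempereur et al. (2026), which reduces to our equation when the statistics are monomials and the target moments are constant. They prove convergence to maximum entropy for a regularized version with an added confining drift. Our equation has no such term, and we show that it can fail to have a solution with finite moments. For four moments we find the exact region of $(s,\kappa)$ in which every inward start gives a global solution.

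The entropy argument below goes back to Stam (1959) and Barron (1986). The passage from the equation to the iterates follows the dynamical method of stochastic approximation (see Benaïm, 1999). The main new ingredient is the differential inequality of Lemma 2, in which Pearson's line appears.

Section 2 defines the iteration. Section 3 states the results and applies them to four test densities. All proofs are in the Appendix.

## 2 Method

Fix $k\ge2$ and a symmetric density $K$ with compact support and unit variance. Every distribution considered has finite moments $m_j$ of all orders. The construction commutes with changes of location and scale, so we take $m_1=0$ and $m_2=1$. Let $\lambda(\mu)$ be the least eigenvalue of the matrix $(m_{i+j})_{0\le i,j\le k-1}$. It is positive exactly when $\mu$ has at least $k$ support points, which we assume.

For $X\sim\mu$ the moment equations are

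$$E\big(\Phi(X,h)+h\epsilon\big)^j=m_j,\qquad 1\le j\le k.\tag{4}$$

They have a unique formal solution $\Phi(x,h)=x+\sum_{r\ge1}h^r\phi_r(x)$ with $\deg\phi_r\le k-1$, and the perturbation algorithm computes its terms successively. We use the whole series. When it converges at $h$, its sum solves (4) exactly, and we write $U_h\mu$ for the distribution of (2).

Put $\tau=h^2/2$. The series begins $\Phi=x-\tau g_\mu+\cdots$, where $g_\mu$ is the polynomial of degree at most $k-1$ determined by

$$E\,g_\mu(X)Q(X)=E\,Q'(X)\quad\text{whenever }\deg Q\le k-1.\tag{5}$$

Thus $-g_\mu$ is the polynomial score estimate of Cox (1985) and Hyvärinen (2005). Let $b(\mu)$ be the coefficient of $x^{k-1}$ in $g_\mu$, and let $J(\mu)=Eg_\mu^2$.

A *schedule* is a nonincreasing sequence of bandwidths $h_j>0$ with $\sum h_j^2=\infty$. Constant sequences are allowed. The iteration has two steps.

1. Start from a compactly supported $\mu_0=\mu$, for instance an empirical distribution.
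2. Given $\mu_j$, put $\mu_{j+1}=U_{h_j}\mu_j$, and repeat.

We call $\mu$ **stable** if there are $\bar h>0$ and finite constants $L_q$ with the following property. For every schedule with $h_0\le\bar h$, all the iterates are defined and $\int|x|^q\,d\mu_j\le L_q$ for all $j$ and $q$.

Two further terms are needed. A *class* is a set of the form

$$\Big\{\mu:\ \lambda(\mu)\ge\lambda_0,\ \int|x|^qd\mu\le L_q\text{ for all }q\Big\},\qquad\lambda_0>0.$$

It is weakly compact, and all moments, as well as $\lambda$, $g_\mu$, $b$ and $J$, are continuous on it. A *flow* is a weakly continuous family $(\nu_t)$ that stays in some class on each compact time interval and satisfies

$$\frac d{dt}E_t\psi=E_t\big(\psi''-g_t\psi'\big).\tag{6}$$

Here $g_t=g_{\nu_t}$, the expectation $E_t$ is under $\nu_t$, and $\psi$ is any smooth function whose derivatives grow at most polynomially. By (5), the first $k$ moments are constant along a flow.

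Assign the duration $h_j^2/2$ to the $j$th step. A finite stretch of consecutive iterates then becomes a step function of time.

**Lemma 1.** *Fix a class.*

*(i) There is $h_*>0$ such that $U_h\mu$ is defined for all $h\le h_*$ and all $\mu$ in the class. The coefficients of $\Phi(x,h)-x+\tau g_\mu(x)$ are $O(\tau^2)$, uniformly over the class.*

*(ii) Take a sequence of stretches in the class whose largest bandwidths tend to zero and whose durations tend to $T\le\infty$. If they start at time $0$, a subsequence converges locally uniformly to a flow on $[0,T]$, or on $[0,\infty)$ when $T=\infty$. If $T=\infty$ and they end at time $0$, a subsequence converges to a flow on $(-\infty,0]$.*

## 3 Results

### 3.1 The Limiting Equation

For a density $\rho$, let $H=-\int\rho\log\rho$ be the entropy and $I=\int\rho'^2/\rho$ the Fisher information. Set $H=-\infty$ when there is no density, and $I=\infty$ when there is no absolutely continuous density. When $I<\infty$, integration by parts and (5) give

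$$I-J=E\big(\rho'/\rho+g\big)^2\ge0 .$$

We write $f_*$ for a density $\exp(-V)$, $\deg V\le k$, with the prescribed first $k$ moments. If it exists, then $H(f_*)-H(\nu)=\mathrm{KL}(\nu\|f_*)$ for every $\nu$ with those moments. So $f_*$ is unique and is the only maximizer of entropy.

**Proposition 1.** *Let $(\nu_t)$ be a flow.*

*(i) If $r<t$ and $H(\nu_r)>-\infty$, then*

$$H(\nu_t)-H(\nu_r)\ge\frac12\int_r^t(I-J)(\nu_u)\,du.\tag{7}$$

*If $J\le B$ on $[r,t]$, then $H(\nu_t)$ has a finite lower bound depending only on $B$ and $t-r$, whatever the value of $H(\nu_r)$.*

*(ii) If the flow stays in one class on $[0,\infty)$ or on $(-\infty,0]$, then $f_*$ exists and is a limit point of $(\nu_t)$. In the second case $\nu_t=f_*$ for all $t$.*

*(iii) If $k\ge4$ is even, then $b(\nu_t)\ge0$ at every time other than the right endpoint.*

### 3.2 Convergence to Maximum Entropy

Let $d$ denote the Lévy distance.

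**Theorem 1.** *(i) Let $k\ge2$ and let $\mu$ be stable. Then $f_*$ exists, and there is $\bar h>0$ such that the following holds for all schedules with $h_0\le\bar h$. For every $\eta>0$ there are $h_\eta,T_\eta>0$, not depending on the schedule, such that*

$$d(\mu_j,f_*)\le\eta\quad\text{whenever}\quad h_i\le h_\eta\ \text{ and }\ h_i^2+\cdots+h_{j-1}^2\ge T_\eta\ \text{ for some }i<j.$$

*In particular, if $h_j\to0$, then $\mu_j\to f_*$ weakly and in all moments.*

*(ii) If $k\ge4$ is even and $b(\mu)<0$, then $\mu$ is not stable.*

*(iii) Let $k$ be even, and let the data be a random sample from a density $\exp(-V)$ with $\deg V=k$. Then, almost surely, the empirical distribution is stable for all large $n$.*

With a small constant bandwidth, a stable iteration therefore enters any given neighborhood of $f_*$ within $O(h^{-2})$ steps and stays there.

### 3.3 Four Moments

Let $k=4$, $s=m_3$ and $\kappa=m_4$. Put

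$$\Delta=\kappa-s^2-1>0,\qquad A=s/\Delta,\qquad \alpha=(m_5-s\kappa-s)/\Delta .$$

The monic orthogonal polynomials of degree at most three are $1$, $x$,

$$p_2=x^2-sx-1,\qquad p_3=x^3-\alpha p_2-\kappa x-s .$$

We have $Ep_2^2=\Delta$. Write $N=Ep_3^2=m_6-\Delta\alpha^2-\kappa^2-s^2$. The statistic $D$ in (3) is $Ep_3'=3-\kappa+s\alpha$, and (5) gives

$$g=x-Ap_2+bp_3,\qquad b=D/N.\tag{8}$$

The cubic term confines the tails only while $b>0$. It can fade either because $D\to0$ or because $N\to\infty$, and a single quantity controls both possibilities. Put $\alpha_0=(\kappa-3)/s$ if $s\ne0$, and $\alpha_0=0$ if $s=0$. Define

$$\delta=\alpha-\alpha_0,\qquad M=N+\Delta\delta^2,\qquad\Theta=D^6/M^5 .$$

The exponents have a simple meaning. If a mass $p$ at a remote point $R$ dominates the fifth and sixth moments and $s\neq0$, then $D$ and $M$ are of order $pR^5$ and $pR^6$. So $\Theta$ measures the mass $p$ and not its position.

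**Lemma 2.** *Along a flow with $D>0$ and $\lambda\ge\lambda_1>0$,*

$$\frac d{dt}\log\Theta\ \ge\ \frac{30\,\Pi}{\Delta D}-C,\qquad C^{-1}b^6\le\Theta\le Cb^4,$$

*where $C$ depends only on $s$, $\kappa$ and $\lambda_1$.*

**Theorem 2.** *Let $k=4$, and let $\mu$ have compact support with at least four points.*

*(i) If $D<0$, then $\mu$ is not stable.*

*(ii) If $D>0$ and $\Pi\ge0$, then $\mu$ is stable, so Theorem 1(i) applies. Moreover, a flow from $\mu$ exists on $[0,\infty)$, and along every such flow $\mathrm{KL}(\nu_t\|f_*)$ tends to zero exponentially fast.*

*(iii) For every $(s,\kappa)$ with $\Pi<0$ and $s\ne0$, there is a four-point distribution with this skewness and kurtosis that has $D>0$ and is not stable. Almost surely, all sufficiently large samples from it also have $D>0$ and are not stable.*

If $s=0$ and $\Pi<0$, then $D=3-\kappa<0$ and no distribution is stable. For all other pairs $(s,\kappa)$, the condition $D>0$ guarantees stability if and only if $\Pi\ge0$.

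**Corollary 1.** *Let $k=4$, and let the data be a random sample from a density $f$ with all moments finite. If $D(f)>0$ and $\Pi(f)\ge0$, then almost surely the empirical distribution is stable for all large $n$. If $D(f)<0$, then almost surely it is unstable for all large $n$. If $f$ is normal, the probability that it is stable tends to $1/2$.*

### 3.4 Examples

Table 1 applies Corollary 1 to the four densities in the simulations of Maity and Sengupta. The entries are computed from the population moments.

Table 1: Stability of repeated four-moment matching in large samples

| Density | $s$ | $\kappa$ | $D$ | $\Pi$ | Stable |
|---|---|---|---|---|---|
| $N(0,1)$ | 0 | 3 | 0 | 0 | with probability $\to1/2$ |
| $\frac12N(-1,\frac49)+\frac12N(1,\frac49)$ | 0 | 2.04 | 0.96 | 1.92 | almost surely |
| $\frac34N(0,1)+\frac14N(\frac32,\frac19)$ | −0.33 | 2.44 | 0.86 | 1.44 | almost surely |
| $\chi^2_6$ | 1.15 | 5 | 2 | 0 | almost surely |

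The chi-squared density lies exactly on the critical line, and the corollary covers its large samples on either side of that line. Large samples from the Laplace or logistic density are unstable.

### 3.5 Conclusions and Open Issues

A stable iteration forgets everything about the data except the matched moments. With four moments, Pearson's Type III line bounds the region in which an inward first perturbation guarantees stability.

Several matters remain open. The threshold $\bar h$ depends on the data and is not explicit. The stability proofs use the compact support of $K$. We iterate distributions and do not resample between steps. We do not describe the iterates after stability is lost; in particular, unbounded moments do not by themselves rule out weak convergence. The case $D=0$, and individual samples with $D>0$ and $\Pi<0$, are not fully classified. For $k\ge6$ we have Theorem 1 but no counterpart of Pearson's line.

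## References

Bakry, D. and Émery, M. (1985). Diffusions hypercontractives. *Séminaire de Probabilités XIX*, Lecture Notes in Math. 1123, 177–206.

Barron, A. R. (1986). Entropy and the central limit theorem. *Ann. Probab.* 14, 336–342.

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, Lecture Notes in Math. 1709, 1–68.

Carlen, E. A. and Gangbo, W. (2003). Constrained steepest descent in the 2-Wasserstein metric. *Ann. of Math.* 157, 807–846.

Cox, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Ann. Inst. Statist. Math.* 37, 271–288.

Eberle, S., Niethammer, B. and Schlichting, A. (2017). Gradient flow formulation and longtime behaviour of a constrained Fokker–Planck equation. *Nonlinear Anal.* 158, 142–167.

Efron, B. and Tibshirani, R. (1996). Using specially designed exponential families for density estimation. *Ann. Statist.* 24, 2431–2461.

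Gorji, M. H., Torrilhon, M. and Jenny, P. (2011). Fokker–Planck model for computational studies of monatomic rarefied gas flows. *J. Fluid Mech.* 680, 574–601.

Holley, R. and Stroock, D. (1987). Logarithmic Sobolev inequalities and stochastic Ising models. *J. Statist. Phys.* 46, 1159–1194.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* 6, 695–709.

Jones, M. C. (1991). On correcting for variance inflation in kernel density estimation. *Comput. Statist. Data Anal.* 11, 3–15.

Junk, M. (1998). Domain of definition of Levermore's five-moment system. *J. Statist. Phys.* 93, 1143–1167.

Lempereur, E., Cuvelle-Magar, N., Coeurdoux, F., Mallat, S. and Vanden-Eijnden, E. (2026). MGD: Moment guided diffusion for maximum entropy generation. arXiv:2602.17211.

Liu, J. and West, M. (2001). Combined parameter and state estimation in simulation-based filtering. In *Sequential Monte Carlo Methods in Practice*, 197–223. Springer.

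Maity, A. and Sengupta, D. A perturbation technique for sample moment matching in kernel density estimation. Manuscript.

Pearson, K. (1895). Contributions to the mathematical theory of evolution. II. Skew variation in homogeneous material. *Phil. Trans. Roy. Soc. London A* 186, 343–414.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2, 101–112.

## 4 Appendix

The constants $c$ and $C$ are positive and may change from line to line. Let $|g|$ be the Euclidean norm of the coefficients of $g$. By (5), $\lambda|g|^2\le J=Eg'\le C|g|$. Hence

$$|g|\le C/\lambda,\qquad J\le C/\lambda,\tag{A1}$$

where $C$ depends only on a bound for the first $k$ moments.

### A.1. Proof of Lemma 1

Since $K$ is symmetric, (4) is polynomial in $\tau$, in the coefficients of $\Phi$, and in the moments of $\mu$ up to order $k(k-1)$. At $\tau=0$, $\Phi=x$, its derivative with respect to $\Phi$ is $\phi\mapsto(jEX^{j-1}\phi(X))_{j\le k}$. This map is invertible because $\lambda>0$. The relevant moments range over a compact set, so the analytic implicit function theorem gives (i).

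For $\psi$ as in (6), Taylor's formula now yields

$$E_{U_h\mu}\psi-E_\mu\psi=\tau E_\mu(\psi''-g_\mu\psi')+O(\tau^{3/2}),\tag{A2}$$

uniformly over the class. The step functions are therefore asymptotically equicontinuous, with values in a compact set. By the Arzelà–Ascoli argument a subsequence converges locally uniformly. Summing (A2) and passing to the limit gives the integral form of (6). The integrand is continuous, so (6) holds. ∎

### A.2. Proof of Proposition 1

(i) Let $\rho_t$ be the density of $X+Z$, where $X\sim\nu_t$ and $Z\sim N(0,a)$ are independent. Applying (6) to translates of the normal density gives

$$\partial_t\rho=\rho''+(\bar g\rho)',\qquad\bar g(y)=E(g_t(X)\mid X+Z=y).$$

Locally uniformly in $t$, we have $\log\rho=O(1+y^2)$, while $\rho$, $\bar g\rho$ and their derivatives decay faster than any power of $y$. So we may differentiate the entropy and integrate by parts. Since $\int\bar g^2\rho\le J(\nu_t)$,

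$$\frac d{dt}H(\rho_t)=I(\rho_t)+\int\bar g\rho_t'\ \ge\ I(\rho_t)-\sqrt{I(\rho_t)J(\nu_t)}\ \ge\ \tfrac12\big(I(\rho_t)-J(\nu_t)\big).$$

As $a\downarrow0$, $H(\rho_t)\downarrow H(\nu_t)$ and $I(\rho_t)\uparrow I(\nu_t)$. This proves (7).

Stam's inequality $e^{2H}I\ge2\pi e$ shows that $y=e^{2H(\rho_t)}$ satisfies $\dot y\ge2\pi e-By$. Thus $y(t)\ge2\pi e(1-e^{-B(t-r)})/B$ for every $a$, which gives the second assertion.

(ii) The entropy is bounded above because the variance is one. By (i) and (A1), it is bounded below for $t\ge1$ in the first case, and for all $t$ in the second. By (7), there are times $t_n$ with $|t_n|\to\infty$ at which $I-J\to0$. We may assume that $\nu_{t_n}\to\nu$.

For smooth $\psi$ of compact support, integration by parts gives

$$|E(\psi'-g\psi)|\le\|\psi\|_\infty(I-J)^{1/2}.\tag{A3}$$

Hence $\nu'=-g_\nu\nu$ in the sense of distributions, so $\nu=f_*$.

The Fisher informations of the $\nu_{t_n}$ are bounded, so their densities are bounded and equicontinuous, and converge uniformly. As their variances are bounded, $H(\nu_{t_n})\to H(f_*)$. If $t_n\to-\infty$, then (7) gives $H(\nu_t)\ge H(f_*)$ for every $t$. Thus $\nu_t=f_*$.

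(iii) Otherwise $b\le-2c<0$ on some compact interval of positive length, and there $-xg_t(x)\ge cx^4-C$. For large even $q$,

$$\dot m_q=qE\,X^{q-2}(q-1-Xg_t)\ \ge\ qE\,X^{q-2}(q/2+cX^4)\ \ge\ c'q^{5/4}E|X|^{q+1},$$

with $c'>0$ independent of $q$. So $y=m_q^{1/q}\ge1$ satisfies $\dot y\ge c'q^{1/4}y^2$, and becomes infinite within time $1/(c'q^{1/4})$. For large $q$ this happens inside the interval, a contradiction. ∎

### A.3. Proof of Theorem 1

We first show that flows cannot degenerate.

**Lemma 3.** *Fix $\mu$ with $\lambda(\mu)>0$. Consider either (a) all flows from $\mu$ whose moments obey given bounds $L_q$, or (b) all flows from $\mu$, provided $k$ is even and $b(\mu)>0$. There are positive constants $t_1,\lambda_1,C$, common to the family, such that $\lambda(\nu_t)\ge\lambda_1$ for all $t$ and $H(\nu_t)\ge-C$ for $t\ge t_1$.*

*Proof.* Consider the initial period during which $\lambda\ge\lambda(\mu)/2$ and, in case (b), $b\ge b(\mu)/2$. In this period $|g_t|$ is bounded, by (A1). All moments are bounded too. In case (b) this is because $xg_t(x)\ge cx^2-C$, which gives $\dot m_q\le C_q-cm_q$ for even $q$.

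By (6), the first $2k-2$ moments are then uniformly Lipschitz in time. So the period lasts at least until a common time $t_1$, or until the flow ends. Proposition 1(i) bounds $H(\nu_{t_1})$ below, and hence bounds $H(\nu_t)$ for $t\ge t_1$.

It remains to see that $\lambda$ is bounded away from zero on standardized distributions with $H\ge-C$. If not, there are such $\nu_n\to\nu$ and polynomials $Q_n\to Q\ne0$ of degree less than $k$ with $E_{\nu_n}Q_n^2\to0$. Then $E_\nu Q^2=0$. But the $\nu_n$ have bounded relative entropy with respect to $N(0,1)$, so $\nu$ has a density. This is a contradiction. ∎

*Proof of (i).* Take $\lambda_1$ from Lemma 3(a), using the bounds in the definition of stability. We claim that $\lambda(\mu_j)>\lambda_1/2$ for all $j$, once $h_0$ is small enough.

Otherwise take runs with $h_0\to0$, each stopped just before the first violation. These stretches lie in one class. By (A2), the value of $\lambda$ at their ends tends to $\lambda_1/2$. Passing to a subsequence, their durations converge to some $T\le\infty$.

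- If $T<\infty$, Lemma 1 gives a flow from $\mu$ that reaches $\lambda=\lambda_1/2$. This contradicts Lemma 3.
- If $T=\infty$, Lemma 1 gives a flow from $\mu$ on $[0,\infty)$, along which $\lambda\ge\lambda_1$. By Proposition 1(ii), $f_*$ exists and $\lambda(f_*)\ge\lambda_1$. Aligning the stretches at their ends instead gives a flow on $(-\infty,0]$ with the same first $k$ moments and $\lambda(\nu_0)=\lambda_1/2$. But $\nu_0=f_*$ by Proposition 1(ii), a contradiction.

The claim follows, so all runs with small $h_0$ lie in one class. Letting a constant bandwidth tend to zero, we obtain

$$\text{a flow from $\mu$ on $[0,\infty)$ that stays in one class.}\tag{A4}$$

Hence $f_*$ exists.

If the remaining assertion failed for some $\eta$, there would be stretches with bandwidths tending to zero and durations tending to infinity, each ending at distance more than $\eta$ from $f_*$. A limit would be a flow on $(-\infty,0]$ with $d(\nu_0,f_*)\ge\eta$. This contradicts Proposition 1(ii).

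*Proof of (ii).* Combine (A4) with Proposition 1(iii).

For (iii), and for Theorem 2, we use the following criterion.

**Lemma 4.** *Let $k$ be even, $\lambda(\mu)>0$ and $b(\mu)>0$; the support of $\mu$ may be unbounded. Suppose there is $b_1>0$ such that every flow from $\mu$ along which $b>0$ satisfies $b\ge b_1$. If compactly supported distributions $\mu^{(r)}$ converge to $\mu$ weakly and in all moments, then $\mu^{(r)}$ is stable for all large $r$.*

*Proof.* Take $\lambda_1$ from Lemma 3(b), and let

$$\mathcal R=\{\lambda>\lambda_1/2,\ b>b_1/2\},\qquad R(h)=h^{-3/(2k-2)}.$$

Consider one step with bandwidth $h$ from a distribution in $\mathcal R$ that is supported in $[-R(h),R(h)]$. Suppose its moments obey bounds $L_q$, to be chosen below, and write $\Phi=x-\tau\tilde g$.

By Lemma 1(i) and (A1), for all sufficiently small $h$ the step is defined, $|\tilde g|\le C$, and the leading coefficient of $\tilde g$ is at least $b_1/4$. So $\tilde g(x)/x^{k-1}\ge c$ for $|x|\ge x_0\ge1$. Here $C$, $c$ and $x_0$ do not depend on the $L_q$; only the required smallness of $h$ does.

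On $[-R,R]$ we have $\tau|\tilde g'|\le Ch^{1/2}$, so $\Phi$ is increasing there. It moves each endpoint inward by at least $ch^{1/2}/2$, while $h\epsilon=O(h)$. The new distribution is therefore supported in $[-R,R]$ too. Since schedules are nonincreasing, the support condition passes to the next step.

Next, $0\le\Phi(x)/x\le1-c\tau$ for $x_0\le|x|\le R$, and $|\Phi(x)-x|\le C\tau$ for $|x|\le x_0$. For even $q$, the symmetry of $K$ then gives

$$E\big(\Phi(x)+h\epsilon\big)^q\le\Phi(x)^q+C_q\tau(1+x^{q-2})\le(1-c\tau/2)x^q+C_q'\tau .$$

For even $q$, choose $L_q$ larger than both $2C_q'/c$ and $\sup_rm_q(\mu^{(r)})$. For odd $q$, take $L_q=L_{q+1}^{q/(q+1)}$.

By induction, a run from $\mu^{(r)}$ with $h_0$ small enough, depending on $r$, is defined and obeys these bounds until it leaves $\mathcal R$. Thus, if $\mu^{(r)}$ is unstable, there are runs from it with arbitrarily small $h_0$ that leave $\mathcal R$.

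Suppose this happens for infinitely many $r$. Choose such runs with $h_0\to0$, and stop them just before they leave. We argue as in the proof of (i). Bounded durations give a flow from $\mu$ with $b\ge b_1/2$ that reaches the boundary of $\mathcal R$, which is impossible. Unbounded durations give a flow from $\mu$ on $[0,\infty)$, whence $\lambda(f_*)\ge\lambda_1$ and $b(f_*)\ge b_1$. They also give a flow on $(-\infty,0]$, with the first $k$ moments of $\mu$, that ends on the boundary of $\mathcal R$. This contradicts Proposition 1(ii). ∎

*Proof of (iii).* For $\mu=\exp(-V)$ we have $g_\mu=V'$, so $b(\mu)>0$. Since $\mu$ maximizes entropy, (7) shows that every flow from $\mu$ is constant. Almost surely the standardized empirical distributions converge to $\mu$ weakly and in all moments. Apply Lemma 4. ∎

### A.4. Proof of Lemma 2

Put

$$w=3s-2\alpha,\qquad v=E(xp_3^2)/N,\qquad Y=AN-Dv.$$

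Direct expansion and the three-term recurrence give

$$p_3'=3p_2+wx+D=3x^2-2\alpha x+D-3,$$
$$xp_2=p_3+(\alpha-s)p_2+\Delta x,\qquad xp_3=p_4+vp_3+(N/\Delta)p_2,$$

where $p_4$ is orthogonal to all cubics.

By (5), the functional $\Lambda(Q)=E(Q'-gQ)$ vanishes on cubics. Hence (6) and (8) give $\dot m_5=5\Lambda(x^4)=5\Lambda(xp_3)=5(w+Y)$. Since $sw=\Pi-2D$,

$$\dot\alpha=\frac{5(w+Y)}\Delta,\qquad\dot D=5A(w+Y)=\frac{5(\Pi-2D)}\Delta+5A(AN-Dv).\tag{A5}$$

The time derivative of $p_3$ has degree at most two and so is orthogonal to $p_3$. Therefore $\dot N=2\Lambda(p_3p_3')$. The expectations needed are

$$E(p_3p_3')'=9\Delta+w^2+D^2,\qquad E(xp_3'p_3)=3N,\qquad E(p_2p_3'p_3)=(3v+\alpha-3s)N,$$
$$E(p_3^2p_3')=3\big(Ep_4^2+v^2N+N^2/\Delta\big)-2\alpha vN+(D-3)N .$$

Substitute these, and use $Dv=AN-Y$ and $s\alpha=D+\kappa-3$. The result is

$$\tfrac12\dot N=9\Delta+w^2+3D-6N/\Delta+(3v-2\alpha)Y-3b\,Ep_4^2 .$$

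Since $p_3=x^3-\alpha x^2+\cdots$, we have $N\ge\lambda_1(1+\alpha^2)$. It follows that

$$c(1+\alpha^2)\le N\le M\le CN .$$

Now $\frac12\dot M=\frac12\dot N+5\delta(w+Y)$ and $b>0$, so

$$\dot M\le CM+2(3v+3\delta-2\alpha_0)Y.\tag{A6}$$

Suppose $s\ne0$. Then $D=s\delta$, so $D(v+\delta)=AM-Y$. Thus (A6) becomes

$$\dot M\le CM+\frac{6AMY}D-\frac{6Y^2}D-4\alpha_0Y\ \le\ C'M+\frac{6AMY}D,$$

because the last two terms in the middle expression sum to at most $\frac23\alpha_0^2D$. Combining this with (A5), the terms in $Y$ cancel:

$$6\frac{\dot D}D-5\frac{\dot M}M\ \ge\ \frac{30Aw}D-5C'=\frac{30\,\Pi}{\Delta D}-\frac{60}\Delta-5C'.$$

Suppose $s=0$. Then $D=3-\kappa$ is constant, $\Pi=2D$, $\alpha_0=0$ and $Y=-Dv$. The last term of (A6) is $-6Dv(v+\delta)\le\frac32D\delta^2\le CM$. The first assertion follows in this case too, after enlarging $C$.

Finally, $\Theta=b^6N^6/M^5$ lies between $cb^6N$ and $b^6N$. We have $N\ge\lambda_1$, and $b^2N\le J\le C$ by (A1). This proves the second assertion. ∎

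### A.5. Proof of Theorem 2

(i) This is Theorem 1(ii), since $b=D/N$.

(ii) We verify the hypothesis of Lemma 4 for any $\mu$ with $\lambda(\mu)>0$, $D>0$ and $\Pi\ge0$, without assuming compact support. Take $t_1$ and $\lambda_1$ from Lemma 3(b).

We claim there is $\eta>0$ such that every distribution with the given $s,\kappa$ satisfies

$$\lambda\ge\lambda_1\ \text{ and }\ I-J\le\eta\quad\Longrightarrow\quad b\ge\eta.\tag{A7}$$

Otherwise there is a sequence $\nu_n\to\nu$ with $I-J\to0$ and $\limsup b\le0$. By (A1) we may assume that $g_{\nu_n}\to g$, whose cubic coefficient is nonpositive. By (A3), $\nu'=-g\nu$. Since $\nu$ is a probability measure, $g$ must be linear, so $\nu$ is normal. The first three moments converge because the fourth is fixed. Hence $s=0$, and Fatou's lemma gives $\kappa\ge3$. But then $D(\mu)=3-\kappa\le0$, a contradiction.

Now take any flow from $\mu$ along which $b>0$. Lemma 2 and $\Pi\ge0$ give

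$$\Theta(t)\ge e^{-C(t-r)}\Theta(r)\qquad(r\le t).$$

By (7) and Lemma 3, the times after $t_1$ at which $I-J>\eta$ have total length at most a constant $C_1$.

If $t\le t_1+C_1+1$, take $r=0$. Otherwise take $r\in[t-C_1-1,t]$ with $I-J\le\eta$; then $\Theta(r)\ge c\eta^6$ by (A7) and Lemma 2. In both cases $\Theta(t)$ is at least a positive constant that depends only on $\mu$. Since $\Theta\le Cb^4$, we get $b\ge b_1>0$.

Lemma 4, applied to a constant sequence, shows that a compactly supported $\mu$ of this kind is stable. A flow on $[0,\infty)$ exists by (A4). By continuity, every flow from $\mu$ has $b\ge b_1$ throughout.

For the rate, let $\pi_t$ be the density proportional to $\exp(-V_t)$, where $V_t'=g_t$. Because $b\ge b_1$ and $|g_t|\le C$, each $V_t$ is the sum of a function with second derivative at least one and a function bounded uniformly in $t$. Such densities satisfy a logarithmic Sobolev inequality with a common constant (Bakry and Émery, 1985; Holley and Stroock, 1987).

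Since $\nu_t$ and $f_*$ share four moments, $\mathrm{KL}(\nu_t\|\pi_t)=\mathrm{KL}(\nu_t\|f_*)+\mathrm{KL}(f_*\|\pi_t)$. Hence

$$u(t):=H(f_*)-H(\nu_t)=\mathrm{KL}(\nu_t\|f_*)\le\mathrm{KL}(\nu_t\|\pi_t)\le C(I-J)(\nu_t).$$

By (7), $u$ is nonincreasing and $u(t+1)\le u(t)/(1+(2C)^{-1})$ for $t\ge t_1$.

(iii) Let $\Pi<0$ and $s\ne0$, and put $\beta=-\Pi/\Delta$. Denote the initial values of $N$, $D$, $b$ and $m_8$ by $N_0$, $D_0$, $b_0$ and $L\ge1$. We show that, for a sufficiently small $\theta>0$, the conditions

$$N_0<\theta,\qquad0<b_0<\theta/L\tag{A8}$$

imply instability. The constants below, including $\theta$, depend only on $(s,\kappa)$ and can be chosen locally uniformly.

If $\mu$ were stable, (A4) would give a flow on $[0,\infty)$. Let $[0,t_0)$ be the maximal interval on which

$$0<D<2D_0,\qquad N_0/2<N<2N_0,\qquad m_8<2L(D_0/D)^{1/2}.$$

On this interval $b\le4b_0\le1$, and $\alpha=\alpha_0+D/s$ is bounded. So $|g_t|\le C$ by (8). Also

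$$|Dv|=b\,|E(xp_3^2)|\le Cb\,m_8\le CLb_0\le C\theta .$$

By (A5), $\dot D\le-5\beta+C\theta\le-\beta$. Hence $t_0<\infty$, $D\le D_0$, and

$$\int_0^{t_0}m_8\,dt\le\frac{2L}\beta\int_0^{D_0}(D_0/y)^{1/2}dy=\frac{4LD_0}\beta .$$

By (6), $|\dot m_5|+|\dot m_6|\le Cm_8$. Therefore $|N-N_0|\le CLD_0\le C\theta N_0\le N_0/4$.

Next,

$$7-xg_t(x)\le-bx^4+C|x|^3+C\le C'(1+x^2)/b .$$

So $\dot m_8\le Cm_8/b\le2C\theta\,m_8/D$. Once $2C\theta\le\beta/2$, the product $m_8D^{1/2}$ is nonincreasing, and thus $m_8\le L(D_0/D)^{1/2}$.

The interval can therefore end only with $D(t_0)=0$. By continuity $\dot D(t_0)\le-\beta$, so $b<0$ just after $t_0$. This contradicts Proposition 1(iii).

To satisfy (A8), take the spectral measure, at the first coordinate vector, of the $4\times4$ Jacobi matrix with

$$\text{diagonal }(0,\ s,\ \alpha-s,\ 0),\qquad\text{off-diagonal }\big(1,\ \Delta^{1/2},\ (N_0/\Delta)^{1/2}\big).$$

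By the recurrences in A.4, this four-point distribution has the prescribed $s$, $\kappa$, $\alpha$ and $N_0$. Fix $N_0<\theta$, and let $\alpha\to\alpha_0$ from the side on which $D>0$. Then $b_0\downarrow0$ while $L$ stays bounded, so (A8) eventually holds.

The inequalities in (A8) are strict and involve only eight moments. By the strong law, almost surely they hold for all large samples from this distribution. ∎

### A.6. Proof of Corollary 1

Almost surely the standardized empirical distributions converge to the standardized $f$, weakly and in all moments. If $D(f)>0$ and $\Pi(f)\ge0$, then A.5(ii) verifies the hypothesis of Lemma 4 for $f$, which gives the first assertion. The second follows from Theorem 2(i).

For normal samples, $s$ and $\alpha$ are $O_P(n^{-1/2})$. Hence

$$D=3-\kappa+O_P(n^{-1}),\qquad\Pi=2(3-\kappa)+O_P(n^{-1}).$$

Also $\sqrt n\,(3-\kappa)$ converges in distribution to $N(0,24)$. So the events $\{D>0,\ \Pi>0\}$ and $\{D<0\}$ each have probability tending to $1/2$. Parts (i) and (ii) of Theorem 2 complete the proof. ∎
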